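# Exact sub-saturants for clauses with function symbols

Claude

*Autonomous unpublished manuscript*

**Abstract** Muggleton's sub-saturant theorem says that a definite clause $C$ implies a non-tautological definite clause $D$ only if $C$ θ-subsumes a sub-saturant of $D$. The condition is not sufficient, and with function symbols there are infinitely many sub-saturants. We first show that an explicit finite subset serves for every $C$. We then obtain a necessary and sufficient condition. For every $D$ and $\ell$ there is a finite set of definite clauses such that a clause whose recursion graph has tree-depth at most $\ell$ implies $D$ exactly when it subsumes one of them. Non-recursive atoms are unrestricted. Among classes of recursion graphs closed under subgraphs, only those of bounded tree-depth have this property. For hypotheses with at most one recursive atom the finite set is computable, and when the atoms of $D$ have boundedly many leaves, implication reduces to polynomially many subsumption tests. For two recursive atoms the set exists but cannot be computed. The existence theorem extends to definite background knowledge, given finitely many atom patterns, and to non-Horn clauses.

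**Keywords:** Inductive logic programming, inverse implication, inverse entailment, θ-subsumption, recursion, tree-depth.

## 1 Introduction

Inductive Logic Programming defines generalisation by implication, while its search methods mostly rely on θ-subsumption. The two relations differ on recursive clauses. Muggleton [7, Theorem 16] connected them by associating with each definite clause $D$ a set of *sub-saturants*, one of which is subsumed by each definite clause that implies $D$. When $D$ has $n$ variables, no other terms and a head of arity $k$, there are at most $n^k$ sub-saturants.

That theorem has two limitations. Function symbols make the set infinite. Moreover, a clause may subsume a sub-saturant without implying $D$, so candidates must still pass an implication test, and this test is undecidable [6, 13]. An exact finite reduction to subsumption is known for function-free $D$ [11]. It is also known that no such reduction covers all $D$ and all hypotheses [9].

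Here we leave $D$ arbitrary and determine how far the recursion in the hypothesis has to be limited. Let $N$ be the size of $D$, and let $w$ be the largest number of leaves in an atom of $D$ with the head predicate. The results are as follows.

1. Muggleton's theorem holds for all definite hypotheses with a finite set of $N^{O(w)}$ sub-saturants (Theorem 8).
2. If the recursion graph of the hypothesis has bounded tree-depth, a finite set of clauses gives a condition that is both necessary and sufficient (Theorem 11). This is the main theorem.
3. Hypotheses with at most one recursive atom are recognised exactly by $N^{O(w)}$ subsumption tests and a path search (Theorem 14).
4. For subgraph-closed classes of recursion graphs, bounded tree-depth is necessary (Theorem 22). For one fixed $D$, the number of clauses needed at tree-depth $\ell$ is a tower of exponentials of height $(1+o(1))\ell$ (Theorem 24).
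5. Corresponding finite reductions exist relative to definite background knowledge, for hypotheses built from finitely many atom patterns (Theorem 25), and for non-Horn clauses (Theorem 26).

Section 2 fixes the logical setting. Section 3 reviews earlier approaches and proves the first result. Sections 4 and 5 treat exact inversion, and Section 6 gives the lower bounds. Background knowledge and non-Horn clauses are taken up in Section 7, and Section 8 lists remaining questions.

## 2 Logical setting

A clause is a finite set of literals. We write $C\preceq C'$, and say that $C$ *subsumes* $C'$, when $C\theta\subseteq C'$ for some substitution $\theta$. An atom $g$ *generalises* an atom $a$ when $a$ is an instance of $g$. We put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

Except in Section 7.1, $D$ is a non-tautological definite clause with head predicate $p$. An *implicant* is a definite clause $C$ with $C\models D$. We assume that $p$ has positive arity. Otherwise $p$ cannot occur in the body of $D$, and every implicant subsumes $D$.

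Replacing the variables of $D$ by skolem constants gives a ground clause $h\leftarrow F$ with $h\notin F$. We use the following notation throughout.

- $T$ is the set of terms and subterms occurring in $h$ or $F$.
- The *size* $N$ is the number of symbol occurrences in $D$.
- The *width* $w$ is the largest number of leaves, that is, occurrences of variables and constants, in a $p$-atom of $D$.

Thus $|T|\le N$ and $w\le N$. For function-free $D$, the width is the arity of $p$.

Skolem constants never occur in hypotheses or background knowledge. The clause $desk(R)$ is obtained from $R$ by replacing the skolem constants by distinct new variables. Then $desk(R)\preceq R$, and a hypothesis subsumes $R$ if and only if it subsumes $desk(R)$.

A set $P$ of clauses, possibly containing skolem constants, *proves* $D$ if $P\cup F\models h$. In that case $desk(P)\models D$. For $P$ without skolem constants, proving $D$ is the same as implying it. A definite program $P$ proves $D$ exactly when $h$ lies in the least Herbrand model of $P\cup F$, taken over any alphabet containing the symbols involved.

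We use two standard results.

**Lemma 1 Gottlob [2].** *If $C\models C'$ and $C'$ is not a tautology, then the positive literals of $C$ subsume those of $C'$, and the negative literals of $C$ subsume those of $C'$.*

**Lemma 2 Plotkin [12].** *Every finite non-empty set $P$ of clauses has a computable least general generalisation $lgg(P)$. A clause subsumes $lgg(P)$ if and only if it subsumes every member of $P$. If the members are definite with a common head predicate, then $lgg(P)$ is definite.*

There are two ways in which finitely many subsumption tests can determine implication.

**Definition 3 Bases and exact sets.** *Let $\mathcal K$ be a class of definite clauses and $\mathcal R$ a finite set of definite clauses. Write $\mathcal R[C]=\{R\in\mathcal R: C\preceq R\}$.*

1. *$\mathcal R$ is a basis for $D$ and $\mathcal K$ if $\mathcal R[C]\models D$ for every implicant $C\in\mathcal K$.*
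2. *$\mathcal R$ is an exact set for $D$ and $\mathcal K$ if every member of $\mathcal R$ implies $D$ and every implicant in $\mathcal K$ subsumes a member of $\mathcal R$.*

Subsumption entails implication. Hence, for $C\in\mathcal K$, a basis gives
$$C\models D\iff \mathcal R[C]\models D,$$
and an exact set gives
$$C\models D\iff C\preceq C'\text{ for some }C'\in\mathcal R.$$

**Lemma 4 From bases to exact sets.** *Every exact set is a basis. If there is a basis with $k$ members, then there is an exact set with at most $2^k$ members.*

**Proof.** The first statement is immediate. For the second, discard the members of the basis $\mathcal R$ whose head predicate is not $p$, since by Lemma 1 no implicant subsumes them. Take $lgg(P)$ for every $P\subseteq\mathcal R$ with $P\models D$. Such a $P$ is non-empty, and $lgg(P)$ is definite and implies $D$. An implicant $C\in\mathcal K$ subsumes $lgg(\mathcal R[C])$, which is one of these clauses. □

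The *variable graph* of a set of atoms has the variables as vertices. Two distinct variables are adjacent when they occur in a common atom.

The graph with no vertices has *tree-depth* 0. A graph has tree-depth at most $j+1$ if each connected component has a vertex whose deletion leaves that component with tree-depth at most $j$ [10]. Passing to a subgraph does not increase tree-depth.

**Definition 5 Recursion graph.** *A body atom of a definite clause is recursive if it unifies with a renamed copy of the head. A variable is anchored if it occurs in a non-recursive body atom. The recursion graph is the variable graph of the body with the anchored variables deleted.*

*$\mathcal T_\ell$ is the class of definite clauses whose recursion graph has tree-depth at most $\ell$. $\mathcal L_r$ is the class of definite clauses with at most $r$ recursive atoms. Clauses in $\mathcal L_1$ are called linear.*

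**Example 6 Recursion graphs.**

| Clause | Recursion graph | Tree-depth |
|---|---|---|
| $f(K,N)\leftarrow d(K,L),f(L,M),m(K,M,N)$ | empty | 0 |
| $nat(s(X))\leftarrow nat(X)$ | one vertex | 1 |
| $anc(X,Y)\leftarrow anc(X,Z),anc(Z,Y)$ | path on three vertices | 2 |
| $plus(s(X),Y,s(Z))\leftarrow plus(X,Y,Z)$ | triangle | 3 |

Neither $\mathcal T_\ell$ nor $\mathcal L_r$ bounds the length of a clause or its number of variables, since the non-recursive part of the body is arbitrary.

## 3 Implication between clauses

In our notation, the set $\mathcal S(D)$ of sub-saturants in [7] consists of the clauses $desk(a\leftarrow F)$, where $a\notin F$ is a ground $p$-atom built from the symbols of $h$ and $F$. Every implicant subsumes one of them. The converse fails: $p(s^3(X))\leftarrow p(X)$ is a sub-saturant of $p(s^2(X))\leftarrow p(X)$ but does not imply it.

For function symbols, [7] suggests flattening. Hirata [4] showed that flattening does not preserve implication in general, and studied restrictions under which it does.

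Muggleton and Page [9] considered *self-saturations*. These are clauses equivalent to $D$ that are subsumed by every clause implying $D$. They showed that some clauses have no finite self-saturation. Idestam-Almquist [5] gave an exact reduction to subsumption for T-implication, a stronger relation in which instances are drawn from a finite term set chosen in advance. Nienhuys-Cheng and de Wolf [11] adapted his argument to true implication when $D$ is function-free. Our use of $lgg$ to merge the steps of a proof into one clause follows [5].

### 3.1 Finitely many sub-saturants

If $D$ is function-free, put $T^+=T$. Otherwise choose a ground term $t^*\notin T$ built from the symbols of $h$ and $F$, and put $T^+=T\cup\{t^*\}$.

**Definition 7 Grafts.** *A cut of $h$ is a set of term positions containing exactly one position on each path from an argument of $h$ to a leaf. A graft is an atom obtained by replacing the subterms at the positions of a cut by members of $T^+$. $\mathcal S_0(D)$ is the set of clauses $desk(a\leftarrow F)$ such that $a$ is a graft and $a\notin F$.*

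**Theorem 8 Finite sub-saturant theorem.** *Let $d$ be the greatest depth of an argument of $h$, where constants have depth 1. Then $\mathcal S_0(D)$ is a subset of $\mathcal S(D)$ with at most $(d\,|T^+|)^w$ members, and every implicant of $D$ subsumes one of them.*

**Proof.** A graft is determined by giving, for each leaf of $h$, the cut position on its path and the term placed there. This gives the bound, and the inclusion is clear.

Let $C$ be an implicant with head $A$. By Lemma 1, $A$ generalises $h$ and every symbol of $C$ occurs in $D$. We may therefore work over the Herbrand universe of $h$ and $F$. The least model of $F\cup\{C\}$ contains $h\notin F$. So some ground substitution $\theta$ maps the body of $C$ into $F$ and has $A\theta\notin F$.

Every body variable is mapped into $T$. If any variables are mapped outside $T$, they occur only in the head, and we redefine $\theta$ to map them to $t^*$. The atom $A\theta$ then contains $t^*$, so it is still outside $F$.

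The positions of the variables and constants of $A$ form a cut of $h$, and $A\theta$ has members of $T^+$ at those positions. Hence $A\theta$ is a graft and $C\preceq desk(A\theta\leftarrow F)$. □

When the terms of $D$ are $n$ variables and $p$ has arity $k$, this is the bound $n^k$ of [7]. Theorem 18 shows that the general bound is attained up to a factor $4^w$.

## 4 Exact inversion of implication

Let $M$ be a set of atoms, called *patterns*. An *$M$-atom* is obtained from a pattern by substituting variables for variables. An *$M$-clause* is a definite clause made of $M$-atoms.

Nešetřil and Ossona de Mendez [10] showed that graphs of bounded tree-depth fall into finitely many classes under homomorphic equivalence. We need a quantitative version for clauses.

**Lemma 9 Representatives.** *Let $M$ consist of $m\ge1$ patterns with at most $w\ge1$ variables each, and put $a=m(w+\ell)^w$. One can compute a set $\mathcal R(M,\ell)$ of at most $\exp_{\ell+1}(2a)$ definite clauses with the following property. Every $M$-clause whose body has a variable graph of tree-depth at most $\ell$ is subsumption-equivalent to a member of $\mathcal R(M,\ell)$.*

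**Proof.** Reserve variables $X_1,\dots,X_{w+\ell}$. There are at most $a$ $M$-atoms over them. Call two sets of atoms *$k$-equivalent* if each is mapped into the other by a substitution fixing $X_1,\dots,X_k$.

For $0\le j\le\ell$ and $k=w+\ell-j$ we construct a family $\mathcal F_j$ with the following property.

> A finite set of $M$-atoms whose variable graph has tree-depth at most $j$ after deleting $X_1,\dots,X_k$ is $k$-equivalent to a member of $\mathcal F_j$.

Let $\mathcal F_0$ consist of all sets of $M$-atoms over $X_1,\dots,X_{w+\ell}$. For $j\ge1$, form a member of $\mathcal F_j$ by choosing a set of $M$-atoms over $X_1,\dots,X_k$ and a subfamily of $\mathcal F_{j-1}$. Take the union of these sets after renaming apart their variables other than $X_1,\dots,X_k$.

To verify the property, split a given set into its atoms over $X_1,\dots,X_k$ and one block for each component of the remaining graph. In each block, choose a vertex whose deletion leaves tree-depth at most $j-1$. Rename the block injectively, fixing $X_1,\dots,X_k$, so that this vertex becomes $X_{k+1}$. By induction the renamed block is $(k+1)$-equivalent to a member of $\mathcal F_{j-1}$. The original block is therefore $k$-equivalent to that member. Distinct blocks share only variables among $X_1,\dots,X_k$, so they can be replaced independently and repetitions can be dropped. The result is a member of $\mathcal F_j$.

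Let $\mathcal R(M,\ell)$ consist of the clauses whose head is an $M$-atom over $X_1,\dots,X_w$ and whose body is in $\mathcal F_\ell$. Any $M$-clause can be renamed so that its head variables are among $X_1,\dots,X_w$. Hence this set has the required property.

For the count, put $u_{-1}=0$, $u_j=|\mathcal F_j|$ and $v_j=u_j+2a$. We have $u_j\le2^{a+u_{j-1}}$ and $2a\le2^a$, so $v_j\le2^{v_{j-1}}$. Also $v_{-1}=2a$. Therefore
$$|\mathcal R(M,\ell)|\le a\,u_\ell\le 2^{v_{\ell-1}}\le\exp_{\ell+1}(2a).\qquad\square$$

The patterns we need come from $D$. Take a generalisation of a $p$-atom in $F\cup\{h\}$ and replace any subset of its variables by members of $T$. Let $M(D)$ be the set of atoms so obtained, up to renaming.

**Remark 10 Cardinality of the pattern set.** *A $p$-atom in $F\cup\{h\}$ has at most $(Nw)^w$ generalisations up to renaming, each with at most $w$ variables. Consequently $|M(D)|\le N(Nw)^w(N+1)^w=N^{O(w)}$.*

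**Proof.** For each leaf, record either that it is kept, or which position on its path becomes a variable and which of $w$ names that variable has. This determines the generalisation. Each variable is then kept or replaced by one of at most $N$ terms. □

The main theorem can now be stated.

**Theorem 11 Exact sub-saturant theorem.** *Let $D$ be a non-tautological definite clause of size $N$ and width $w$, with arbitrary function symbols.*

1. *For every $\ell\ge0$ one can compute a basis for $D$ and $\mathcal T_\ell$ with at most $\exp_{\ell+1}\big((N+\ell)^{O(w)}\big)$ members.*
2. *For every $r\ge1$ one can compute a basis for $D$ and $\mathcal L_r$ of total size $(rN)^{O(rw)}$.*

*Both classes therefore have exact sets. In particular, there exists a finite set $\mathcal E_\ell(D)$ of definite clauses such that for every $C\in\mathcal T_\ell$,*
$$C\models D\iff C\preceq C'\text{ for some }C'\in\mathcal E_\ell(D).$$

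**Proof.** Let $C=A\leftarrow L_1,\dots,L_k,Q$ be an implicant, where the $L_i$ are the recursive atoms and $Q$ is the set of non-recursive atoms. Define
$$P(C)=\{(A\leftarrow L_1,\dots,L_k)\alpha\;:\;\mathrm{dom}(\alpha)=\mathrm{vars}(Q),\ Q\alpha\subseteq F\}.$$

Every atom in the least model of $F\cup\{C\}$ belongs to $F$ or is an instance of $A$. No instance of an atom of $Q$ is an instance of $A$. So whenever a ground instance of $C$ has its body in that model, its $Q$-part lies in $F$, and its head and recursive atoms form an instance of a member of $P(C)$. It follows that $P(C)$ proves $D$.

By Lemma 1, $A$ generalises $h$ and each $L_i$ generalises a $p$-atom of $F$. Each $\alpha$ takes its values in $T$. Hence the members of $P(C)$ are $M(D)$-clauses. The variable graph of each of their bodies is the recursion graph of $C$.

For part 1, let $\mathcal R=\mathcal R(M(D),\ell)$. For part 2, let $\mathcal R$ be the set of $M(D)$-clauses with at most $r$ body atoms over $(r+1)w$ fixed variables. In both cases $\mathcal R$ is independent of $C$. If $C$ belongs to the class in question, each $R\in P(C)$ is subsumption-equivalent to some $R'\in\mathcal R$.

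Write $R^F$ for $R$ with $F$ added to its body. For $R\in P(C)$ we have $C\preceq R^F$ by construction, and $R^F\preceq (R')^F$ because $F$ is ground. Together with $F$, the clause $(R')^F$ implies $R'$ and hence $R$. Thus $C$ subsumes all the clauses $(R')^F$, and these jointly prove $D$. This shows that
$$\{desk(R^F):R\in\mathcal R\}$$
is a basis.

The bound in part 1 follows from Lemma 9 and Remark 10. In part 2 there are at most $\big(1+|M(D)|\,((r+1)w)^w\big)^{r+1}$ clauses, each of size at most $(r+1)N^2+N$. Lemma 4 gives the exact sets. □

The bases are computable. To turn a basis into an exact set, however, one must know which of its subsets imply $D$. The next section carries out this step for linear clauses. Remark 20 shows that it cannot be done effectively for $\mathcal L_2$.

## 5 Linear recursion

Schmidt-Schauß [13] proved implication decidable when the implying clause has at most two literals that are complementarily unifiable after renaming. This covers linear clauses. We give an explicit set of atoms, depending only on $D$, within which every linear implicant has a derivation. The set has polynomial size at fixed width.

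**Definition 12 Links.** *$W(D)$ consists of $h$, the $p$-atoms of $F$, and all ground atoms $g\theta$ such that*

1. *$g$ is a most general common instance of a generalisation of $h$ and a generalisation of a $p$-atom of $F$, the two being renamed apart, and*
2. *$\theta$ maps the variables of $g$ into $T$.*

*For $a,a'\in W(D)$, the link from $a$ to $a'$ is the clause $desk(a'\leftarrow a,F)$.*

**Remark 13 Size of the link set.** *The links have total size $N^{O(w)}$ and can be listed in time $N^{O(w)}$.*

**Proof.** By Remark 10 there are $N^{O(w)}$ pairs of generalisations, each pair having at most $2w$ variables. A unifiable pair has a most general unifier in triangular form whose right-hand sides are subterms of the pair, and this form is computable in polynomial time [1]. Hence $g$ has at most $2w$ variables and at most $N^{2w+1}$ symbols. There are at most $N^{2w}$ choices of $\theta$, and each multiplies the size by at most $N$. □

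**Theorem 14 Exact inversion for linear clauses.** *Let $C$ be linear. Then $C\models D$ if and only if either $C\preceq D$, or there are atoms $a_0,\dots,a_m\in W(D)$ with $a_0\in F$ and $a_m=h$ such that $C$ subsumes the link from $a_{i-1}$ to $a_i$ for every $1\le i\le m$.*

**Proof.** The links along such a path jointly imply $D$, so the condition is sufficient.

Suppose $C\models D$. As in Theorem 11, non-recursive atoms can be matched only in $F$. If $C$ has no recursive atom, this gives $C\preceq D$.

Otherwise write $C=A\leftarrow L,Q$ with $L$ recursive. Tracing $h$ back through the least model gives variable-disjoint copies $C_i=A_i\leftarrow L_i,Q_i$ of $C$, for $1\le i\le m$, and a ground substitution $\tau$ with
$$L_1\tau=a_0\in F,\qquad A_i\tau=L_{i+1}\tau\ \ (i<m),\qquad A_m\tau=h,\qquad Q_i\tau\subseteq F.$$
Let $U[i,j]$ be the system of equations $A_k=L_{k+1}$ for $i\le k<j$. Each such system is unified by $\tau$. We take most general unifiers to be idempotent and to use only the variables of their system. Let $\mu$ be one for $U[1,m]$.

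Fix $i$ with $1\le i<m$. Let $\mu'$ and $\mu''$ be most general unifiers of $U[1,i]$ and $U[i+1,m]$ respectively. Since all the copies are alike, each of these two segments can be moved to the opposite end of the derivation.

- The system $U[1,i]$ with the atom $A_i$ is a renaming of $U[m-i+1,m]$ with the atom $A_m$. The latter system has a unifier taking $A_m$ to $h$. So $A_i\mu'$ generalises $h$.
- The system $U[i+1,m]$ with the atom $L_{i+1}$ is a renaming of $U[1,m-i]$ with the atom $L_1$. The latter system has a unifier taking $L_1$ to $a_0$. So $L_{i+1}\mu''$ generalises $a_0$.

The system $U[1,m]$ consists of $U[1,i]$, $U[i+1,m]$ and the equation $A_i=L_{i+1}$. The first $i$ copies share no variable with the others. Hence $A_i\mu$ is a most general common instance of the variable-disjoint atoms $A_i\mu'$ and $L_{i+1}\mu''$. It therefore satisfies condition 1 of Definition 12.

Now fix $t_0\in T$. For each variable $X$ of the copies, put $X\tau'=X\tau$ if $X\tau\in T$, and $X\tau'=t_0$ otherwise. Since $\tau=\mu\tau$, the substitution $\tau$ maps $L_1\mu$, $A_m\mu$ and all the $Q_i\mu$ into $F\cup\{h\}$. It therefore maps their variables into $T$, and $\tau'$ agrees with $\tau$ on those variables.

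Put $a_i=A_i\mu\tau'$ for $1\le i\le m$. Then $a_m=h$, and $a_i\in W(D)$ for $i<m$. The clause $C_i\mu\tau'$ has head $a_i$ and body contained in $\{a_{i-1}\}\cup F$. So $C$ subsumes the required links. □

**Example 15 Leaving the terms of $D$.** Idestam-Almquist [5] observed that $C=p(f(X),Y)\leftarrow p(Z,X)$ implies $D=p(f(a),a)\leftarrow p(a,f(a))$, although its instances over $T=\{a,f(a)\}$ do not. A path for Theorem 14 is
$$p(a,f(a)),\qquad p(f(f(a)),a),\qquad p(f(a),a).$$
The middle atom belongs to $W(D)$, with $g=p(f(X),Y)$ and $\theta=\{X/f(a),Y/a\}$.

**Corollary 16 Complexity for linear clauses.** *An exact set for $D$ and $\mathcal L_1$ is computable from $D$. For linear $C$, with function symbols allowed, deciding $C\models D$ is PSPACE-complete. At fixed width the problem reduces in polynomial time to polynomially many subsumption tests, and it lies in NP.*

**Proof.** For the exact set, take $D$ together with the $lgg$ of the links along each repetition-free path from $F$ to $h$ in $W(D)$.

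At fixed width, test $C$ against $D$ and all the links, and search the resulting graph. By Remark 13, a repetition-free path with its substitutions is a certificate of polynomial size.

For unbounded width, a member of $W(D)$ can be stored in polynomial space as a term graph, computed from the two generalisations and $\theta$. Subsumption of a link is checked by guessing the image of each atom of $C$ and matching on term graphs with equal subterms shared. Guessing the path one link at a time therefore uses polynomial space, and Savitch's theorem gives membership in PSPACE.

Gottlob and Papadimitriou [3] proved it PSPACE-hard to decide whether a ground atom follows from ground facts and one function-free linear rule. This gives hardness. □

## 6 Lower bounds

For a set $I$ of ground atoms and a definite clause $C$, let $new(C,I)$ be the set of atoms outside $I$ that are heads of ground instances of $C$ with body in $I$. We say that $I$ *separates* $C$ and $C'$ if $F\subseteq I$, $h\notin I$ and
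$$new(C,I)\cap new(C',I)=\emptyset.$$

**Lemma 17 Separation.** *Let $C_1,\dots,C_k\in\mathcal K$ be implicants. If each pair is separated by some set, then every exact set for $D$ and $\mathcal K$ has at least $k$ members. If a single set separates all pairs, the same bound holds for every basis.*

**Proof.** If $C\preceq R$ and both are definite, then $new(R,I)\subseteq new(C,I)$. Suppose $F\subseteq I$ and $h\notin I$. A set of definite clauses implying $D$ must contain a clause $R$ with $new(R,I)\ne\emptyset$, for otherwise $I$ is a model of that set in which $D$ is false.

Hence two separated clauses cannot subsume the same member of an exact set. If a single $I$ separates all pairs, each $C_i$ subsumes a member $R_i$ of the basis with $\emptyset\ne new(R_i,I)\subseteq new(C_i,I)$. These members are distinct. □

### 6.1 Few recursive atoms

**Theorem 18 Width in the exponent.** *For all $w\ge1$ and $q\ge d\ge1$ there is a ground clause $D$ of width $w$, with head arguments of depth $d$ and $|T^+|\le4q$, for which the following sets have at least $(dq)^w$ members:*

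1. *every basis for $\mathcal L_1$;*
2. *every subset of $\mathcal S(D)$ such that each implicant subsumes one of its members.*

**Proof.** Use constants $b,z,c_1,\dots,c_q$ and a unary function symbol $s$. Let $h=p(s^{d-1}(z),\dots,s^{d-1}(z))$, with $w$ arguments. Let $F$ consist of $p(s^{d-1}(b),\dots,s^{d-1}(b))$ and the atoms
$$r_{ij}(s^{d-1-i}(b),c_j),\qquad r_{ij}(c_j,s^{d-1-i}(z))\qquad(0\le i<d,\ 1\le j\le q).$$
Then $|T^+|\le q+2d+1\le4q$.

For each choice of $(i_1,j_1),\dots,(i_w,j_w)$, consider the linear clause $C$ given by
$$p(s^{i_1}(X_1),\dots,s^{i_w}(X_w))\leftarrow p(s^{i_1}(Y_1),\dots,s^{i_w}(Y_w)),\ r_{i_1j_1}(Y_1,X_1),\dots,r_{i_wj_w}(Y_w,X_w).$$
The only member of $new(C,F)$ is $a=p(s^{i_1}(c_{j_1}),\dots,s^{i_w}(c_{j_w}))$. From $a$ and $F$ the clause derives $h$.

These $(dq)^w$ implicants are pairwise separated by $F$, which proves part 1. Each subsumes only the sub-saturant $a\leftarrow F$, which proves part 2. □

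For $d=1$ and $q\ge w$ this clause has size $N\le10q$, so a basis needs at least $(N/10)^w$ members. The exponent $O(w)$ in Section 5 thus has the right order.

The next result shows that polynomial size requires a basis: an exact set will not do.

**Theorem 19 Exact sets are exponential.** *For each $n\ge2$ there is a function-free clause $D$ of width 1 and size $O(n)$ for which every exact set for $\mathcal L_1$ has at least $n!$ members.*

**Proof.** Use constants $0,\dots,n+1$. Choose two generators of the group of permutations that fix $0$ and $n+1$. Let $h=p(n+1)$. Let $F$ consist of $p(0)$, the atoms $next(i,i+1)$ for $0\le i\le n$, and the graphs of the two generators, written with two binary predicates.

Each permutation $\pi$ in the group is a non-empty product of generators. So there is a chain of atoms $G_\pi(Z,X)$ that is satisfiable in $F$ exactly when $X=\pi(Z)$. Using separate intermediate variables in the two chains, put
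$$C_\pi\;=\;p(Y)\leftarrow p(X),\,G_\pi(Z,X),\,next(Z,Z'),\,G_\pi(Z',Y).$$
The only inferences of $C_\pi$ lead from $p(\pi(i))$ to $p(\pi(i+1))$, and it is an implicant.

If $\pi$ and $\pi'$ first differ at $i$, then $F\cup\{p(\pi(j)):j<i\}$ separates $C_\pi$ and $C_{\pi'}$. Lemma 17 gives the bound. □

**Remark 20 Two recursive atoms.** *No algorithm computes an exact set for $D$ and $\mathcal L_2$ from $D$.*

**Proof.** Subsumption is decidable. Such an algorithm would therefore decide whether a definite clause with two body atoms implies a given definite clause. Marcinkowski and Pacholski [6] proved this undecidable. □

### 6.2 Necessity of bounded tree-depth

We construct one ground clause $D^*$ for both remaining bounds. Its body contains a table that lets a single rule act as several. Gottlob and Papadimitriou [3] use simulations of this kind for function-free programs.

Identify the natural number $x$ with the term $s^x(0)$. The following constants name relations on the natural numbers. Each relation has finitely many *seeds*.

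| Name | Relation | Seeds |
|---|---|---|
| $d_k$, $-2\le k\le2$ | $y=x+k$ | $(\max(0,-k),\max(0,k))$ |
| $c_0,\ c_1,\ c_2$ | $\{(1,0)\}$, $\{(1,1)\}$, $\{(2,2)\}$ respectively | the single pair |
| $g$ | $x\ge2$ and $y=\lfloor x/2\rfloor$ | $(2,1),(3,1)$ |
| $e_1$ | $y\ge1$ and $\lfloor x/2^{y-1}\rfloor=1$ | $(1,1)$ |
| $e_2$ | $y\ge1$ and $\lfloor x/2^{y-1}\rfloor$ is even and at least 2 | $(2,1)$ |
| $e_3$ | $y\ge1$ and $\lfloor x/2^{y-1}\rfloor$ is odd and at least 3 | $(3,1)$ |
| $m$ | empty | none |

Let $\vec v$ be the list $d_{-1},c_1,c_2,e_1,e_2,e_3$. Let $\vec W$ be a list of variables $W_v$, one for each $v$ in $\vec v$. A *query* is a finite set of atoms $p(W_v,Y,Y')$, where each of $Y,Y'$ is either the root variable $X_0$ or a variable private to the query. For a query $Q$, define
$$
\begin{aligned}
C[Q]\;=\;p(U,s(X_0),s(X_3))\leftarrow{}& t(U,V_1,V_2,V_3,\vec W),\\
&p(V_1,X_0,X_1),\,p(V_2,X_1,X_2),\,p(V_3,X_2,X_3),\,Q.
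\end{aligned}
$$
The $t$-atom is the only non-recursive atom. The recursion graph is therefore the path $X_0X_1X_2X_3$ with the graph of the query attached at $X_0$.

The clause $D^*=h\leftarrow F$ has head $h=p(m,1,1)$. Its body $F$ consists of

- the atoms $p(u,x,y)$ such that $(x,y)$ is a seed of $u$;
- the *test row* $t(m,d_0,d_0,d_0,\vec v)$;
- the *ordinary rows* $t(u,v_1,v_2,v_3,d_0,\dots,d_0)$ listed below.

An ordinary row adds $(x+1,y+1)$ to $u$ whenever $(x,y)$ lies in the composition of $v_1$, $v_2$ and $v_3$. The last column states the resulting inference.

| | $u,v_1,v_2,v_3$ | Inference |
|---|---|---|
| 1 | $d_k,d_k,d_0,d_0$ for $-2\le k\le2$ | $(x,y)\in d_k$ gives $(x+1,y+1)\in d_k$ |
| 2 | $g,d_{-1},g,d_0$ | $(x,y)\in g$ gives $(x+2,y+1)\in g$ |
| 3 | $e_k,d_{-1},e_k,c_0$ for $k=2,3$ | $(x,1)\in e_k$ gives $(x+2,1)\in e_k$ |
| 4 | $e_k,d_1,g,e_k$ for $k=1,2,3$ | $(x,x')\in g$ and $(x',y)\in e_k$ give $(x,y+1)\in e_k$ |
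| 5 | $m,d_2,m,d_{-2}$ | $(x,y)\in m$ with $x,y\ge2$ gives $(x-1,y-1)\in m$ |

Let $I$ consist of $F$ and all atoms $p(u,x,y)$ with $(x,y)$ in the relation named $u$. Then $h\notin I$. A query *defines* the number $x$ if, after each $W_v$ is replaced by $v$, it is satisfiable in $I$ with $X_0=x$ and with no other value of $X_0$.

**Lemma 21 Behaviour of $C[Q]$.** *If $Q$ defines $x$, then $C[Q]\models D^*$ and $new(C[Q],I)=\{p(m,x+1,x+1)\}$.*

**Proof.** The named relations are closed under inferences 1 to 5. So an instance with body in $I$ that uses an ordinary row has its head in $I$. An instance that uses the test row has $X_0=X_1=X_2=X_3$, and its body can be satisfied in $I$ exactly when this common value is $x$. This proves the second assertion.

For the first, consider the least model of $F\cup\{C[Q]\}$. Under an ordinary row every $W_v$ equals $d_0$. Once $p(d_0,y,y)$ has been derived, $Q$ can then be satisfied with $X_0=y$ by giving all its private variables the value $y$. By induction on $y$, row 1 derives all of $d_0$. From then on $Q$ does not obstruct any ordinary row.

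Starting from the seeds, row 1 derives every $d_k$, and row 2 derives $g$. Row 3 derives the pairs of $e_2$ and $e_3$ with second entry 1. The only such pair of $e_1$ is its seed. Row 4 derives the remaining pairs of each $e_k$, by induction on the second entry. So the least model contains $I$.

The test row now gives $p(m,x+1,x+1)$, and $x$ uses of row 5 give $h$. □

In particular, $I$ separates the clauses of any two queries that define different numbers.

**Theorem 22 Characterisation.** *Let $\mathcal G$ be a class of finite graphs closed under subgraphs and isomorphism. Let $\mathcal K$ be the class of definite clauses whose recursion graph is in $\mathcal G$. The following are equivalent.*

1. *$\mathcal G$ has bounded tree-depth.*
2. *Every non-tautological definite clause has an exact set for $\mathcal K$.*
3. *$D^*$ has a basis for $\mathcal K$.*

**Proof.** Statement 1 implies statement 2 by Theorem 11, and statement 2 implies statement 3 by Lemma 4.

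Suppose $\mathcal G$ has unbounded tree-depth. A graph containing no path on $j+1$ vertices has a depth-first search forest with at most $j$ levels. Every edge joins a vertex to one of its ancestors in that forest, so the graph has tree-depth at most $j$. The graphs in $\mathcal G$ therefore contain arbitrarily long paths, and so $\mathcal G$ contains every path.

For $x\ge1$, put $Y_0=X_0$ and take the query
$$\{p(W_{d_{-1}},Y_{i-1},Y_i):1\le i<x\}\cup\{p(W_{c_1},Y_{x-1},Y_{x-1})\}.$$
It defines $x$, and the recursion graph of its clause is a path. By Lemma 21, $\mathcal K$ contains infinitely many implicants that are pairwise separated by $I$. By Lemma 17 there is no basis. □

**Remark 23 Non-definite members.** *Allowing a basis to contain arbitrary clauses does not change Theorem 22.*

**Proof.** Take such a basis. For each of its subsets that implies $D$, use Herbrand's theorem to choose finitely many ground instances that prove $D$. A definite clause that subsumes a ground clause subsumes a definite subset of it. So the deskolemised definite subsets of the chosen instances form a basis in the sense of Definition 3. □

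**Theorem 24 Growth with tree-depth.** *For $\ell\ge3$, every basis for $D^*$ and $\mathcal T_\ell$ has more than $\exp_{\ell-1}(1)$ members. There is an exact set with at most $\exp_{\ell+2}(\ell^{O(1)})$ members.*

**Proof.** The upper bound follows from Theorem 11 and Lemma 4.

For the lower bound we define each $x\ge1$ by a query $Q_x$ whose graph is a tree rooted at $X_0$. For $x=1,2$ take $Q_x=\{p(W_{c_x},X_0,X_0)\}$.

Let $x\ge3$ have $\lambda$ binary digits, so that $\lambda<x$. For each $1\le y\le\lambda$ there is exactly one $k$ with $(x,y)\in e_k$. Include in $Q_x$ the atom $p(W_{e_k},X_0,Y_y)$, together with a copy of $Q_y$ that has root $Y_y$ and new private variables. By induction that copy forces $Y_y=y$. The atom for $y=\lambda$ fixes the number of digits of $X_0$, and the other atoms fix its remaining digits. So $Q_x$ defines $x$.

Put $b_1=2$ and $b_{j+1}=2^{b_j}-1$. A number at most $b_{j+1}$ has at most $b_j$ digits. By induction, the tree of $Q_x$ has at most $j$ levels whenever $x\le b_j$. Also by induction, $b_j>\exp_{j-1}(1)$.

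Let $x\le b_\ell$. Deleting $X_0$ from the recursion graph of $C[Q_x]$ leaves trees with at most $\ell-1$ levels and the path $X_1X_2X_3$, which has tree-depth 2. Hence $C[Q_x]\in\mathcal T_\ell$. Lemmas 17 and 21 show that a basis has at least $b_\ell$ members. □

## 7 Inverting entailment

Given background knowledge $B$ and an example $D$, inverse entailment [7] seeks clauses $H$ with $B\wedge H\models D$ by generalising a most specific clause $\bot$. A. Yamamoto [15] showed that subsuming $\bot$ captures Plotkin's relative subsumption, and so misses some solutions. Muggleton [8] responded with an enlarged bottom set, aimed at completeness and bounded in size for function-free programs. Complete reductions to subsumption are also given in [16] and [14]. There the theory to be subsumed may depend on the hypothesis sought.

The method of Section 4 gives a single finite list of bottom clauses that is sound and complete for a whole class of hypotheses.

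Let $B$ be a finite definite program with $B\not\models D$. Let $M$ be a finite non-empty set of patterns. Mode declarations supply such a set when their constant place-markers range over finitely many terms. We work over the Herbrand universe of $B$, $M$, $h$ and $F$.

For an $M$-clause $H$ with head $A$, let $I_A$ be the least model of $B\cup F\cup\{A\leftarrow\}$. Call a body atom of $H$ *bounded* if it has finitely many instances in $I_A$. The *relative graph* of $H$ is the variable graph of its body with the variables of bounded atoms deleted.

**Theorem 25 Finitely many bottom clauses.** *For $B$, $D$ and $M$ as above and every $\ell$, there exist definite clauses $\bot_1,\dots,\bot_k$, each satisfying $B\wedge\bot_i\models D$, with the following property. For every $M$-clause $H$ whose relative graph has tree-depth at most $\ell$,*
$$B\wedge H\models D\iff H\preceq\bot_i\text{ for some }i.$$

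**Proof.** There are finitely many $M$-atoms up to renaming. Hence one finite set $T'$ contains all subterms of all instances in $I_A$ of bounded atoms, for all heads $A$. Let $M'$ consist of the atoms obtained from $M$-atoms by replacing some variables by members of $T'$. This set is finite up to renaming.

Let the $\bot_i$ be the clauses $desk(lgg(P))$, where $P$ ranges over those subsets of $\mathcal R(M',\ell)$ that have a common head predicate and for which $B\cup P$ proves $D$. Such a $P$ is non-empty because $B\not\models D$. Each $\bot_i$ is definite and satisfies $B\wedge\bot_i\models D$. This gives the implication from right to left.

Conversely, suppose $B\wedge H\models D$. The unit clause $A\leftarrow$ implies $H$, so the least model of $B\cup F\cup\{H\}$ is contained in $I_A$. Any ground instance of $H$ with body in that model therefore maps the variables of bounded atoms into $T'$.

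It follows that $B$ proves $D$ together with the clauses $H\alpha$, where $\alpha$ ranges over the maps from those variables into $T'$. Each $H\alpha$ is an $M'$-clause, and the variable graph of its body is the relative graph of $H$. By Lemma 9 it has a subsumption-equivalent representative in $\mathcal R(M',\ell)$. These representatives form one of the sets $P$, and $H$ subsumes all of them. Hence $H\preceq desk(lgg(P))$. □

When $B$, $D$ and $M$ are function-free, every atom is bounded. The function-free situation is thus the case $\ell=0$, with no restriction on recursion.

### 7.1 Non-Horn clauses

Call a literal of an arbitrary clause $C$ *resolvable* if its complement unifies with a renamed literal of $C$. The *resolution graph* of $C$ is the variable graph of all its literals with the variables of non-resolvable literals deleted.

Although some clauses have no self-saturation [9], every non-tautological clause has one relative to each bound on this graph.

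**Theorem 26 Self-saturation at bounded tree-depth.** *For every non-tautological clause $D$ and every $\ell$ there exists a clause $D_\ell$, logically equivalent to $D$, with the following property. Every clause $C$ whose resolution graph has tree-depth at most $\ell$ satisfies $C\models D$ if and only if $C\preceq D_\ell$.*

**Proof.** Let $D'$ be $D$ skolemised, and suppose that $C$ is such a clause with $C\models D$. By Herbrand's theorem there is a finite unsatisfiable set consisting of ground instances of $C$ and complements of literals of $D'$. Choose it minimal. Then every literal occurring in it has its complement occurring in it too.

The complement of an instance of a non-resolvable literal cannot occur in an instance of $C$. So every chosen instance of $C$ maps the non-resolvable literals into $D'$.

Let $P(C)$ consist of the clauses $C_0\alpha$, where $C_0$ is the resolvable part of $C$, and $\alpha$ is defined on the variables of the other literals and maps those literals into $D'$. By the previous paragraph, $P(C)\models D'$.

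By Lemma 1, the literals in $P(C)$ are generalisations of literals of $D'$ with some variables replaced by subterms of $D'$. They thus come from a finite set of patterns that depends only on $D$. The variable graph of each member of $P(C)$ is the resolution graph of $C$.

Apply the construction of $\mathcal F_\ell$ in Lemma 9, treating signs as part of the predicate symbols. This gives a finite set $\mathcal R$, independent of $C$, containing a subsumption-equivalent representative of each member of $P(C)$. For each such representative $R$ we have $C\preceq R\cup D'$, and these clauses $R\cup D'$ jointly imply $D'$.

Let $D_\ell$ be the union, with variables renamed apart, of $D$ and all the clauses $desk(lgg(P))$ such that $P\subseteq\{R\cup D':R\in\mathcal R\}$ and $P\models D'$. We have shown that $C\preceq D_\ell$.

A union of variable-disjoint clauses is equivalent to the disjunction of their universal closures. Each part of $D_\ell$ implies $D$, so $D_\ell\models D$. Also $D\preceq D_\ell$. Hence the two clauses are equivalent, and any clause that subsumes $D_\ell$ implies $D$. □

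## 8 Conclusion

The sub-saturant theorem of [7] can be made finite for all definite clauses. It can be made exact, with arbitrary function symbols, when the recursion graph of the hypothesis has bounded tree-depth, and no other subgraph-closed restriction on that graph suffices. For linear hypotheses the reduction is effective, and at fixed width it needs only polynomially many subsumption tests.

For two recursive atoms the bases remain computable but the exact sets do not. Theorems 25 and 26 likewise assert existence only. It would be useful to identify non-linear classes, and classes of background programs, for which exact sets can be computed. We also leave open the precise constant in the exponent of the $N^{O(w)}$ bound for linear clauses.
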